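# Finite-sample domination of externally augmented estimators of the risk ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid estimators combine $k$ augmented inverse probability weighting estimators, each built on an external prediction model, and match the best of them in asymptotic variance. We ask whether this guarantee can hold exactly, in mean squared error at a given sample size $n$ and at every distribution. For the risk difference under equal allocation it cannot, even when $k=2$. For the risk ratio, measured on a bounded scale, it can. For large $n$ and any $k\le n^{1/4}/\log n$ prediction functions bounded away from zero and one, we construct an estimator whose mean squared error is below that of every candidate, at every distribution, by at least a constant times $n^{-5/3}k^{-4/3}$. This order is optimal, and the guarantee is unattainable once $k$ exceeds a constant times $n^{1/4}$.

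## 1 Introduction

Predictions from models trained outside a randomized trial can make its analysis more precise. The usual argument for combining several such models is that doing so cannot hurt in large samples.

De Bartolomeis et al. (2025) proved a guarantee of this kind for augmented inverse probability weighting (AIPW) estimators of the average treatment effect. Mezger, Krüger and Hahn (2026) obtained the corresponding result for estimators of the risk ratio (RR-AIPW). Both results compare asymptotic variances. Each candidate already attains the efficiency bound at some distributions, and at those distributions one expects a combined estimator to pay for learning which candidate to trust.

We show that, for the risk ratio, this price can be negative at all distributions simultaneously. We determine its order and, up to a logarithmic factor, the largest number of candidates for which this is possible. The main step is a property of the risk ratio: along a least favourable curve, the prediction error that governs the efficiency of a candidate can have a double zero but never a triple zero. A small bias can therefore transfer risk away from the distributions at which some candidate is efficient. The risk difference does not share this property.

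Three bodies of work are closest to ours. In prediction-assisted inference, van der Laan and van der Laan (2026) study efficiency gains from recalibration, and Mani et al. (2025) show by exact calculation that estimated weights increase the variance when predictions are weak. In aggregation, matching the best of $k$ predictors has a positive minimax price (Tsybakov, 2003). Our aggregation step uses the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007), and sequential nuisance fitting as in van der Laan and Lendle (2014). In decision theory, Graybill and Deal (1959) dominate two normal sample means exactly, in a model where neither is ever efficient. Liu, Mukherjee and Robins (2026) dominate certain double machine learning estimators up to a vanishing relative loss. Improving an efficient estimator by a small bias that solves a differential inequality is the method of second-order admissibility (Ghosh and Sinha, 1981; Levit, 1986), and our lower bounds start from the van Trees inequality (Gill and Levit, 1995).

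## 2 Domination for the risk ratio

### 2.1 Setting and target parameter

The data are $n$ independent copies of $Z=(X,A,Y)$, with covariates $X\in\mathbb R^d$, binary treatment $A$ and binary outcome $Y$. Write $p_a=E(Y\mid A=a)$, $s=p_0+p_1$ and $h^*(x,a)=E(Y\mid X=x,A=a)$. We identify a prediction function $f$ with the vector $f(x)=\{f(x,1),f(x,0)\}^{\mathsf T}$.

**Assumption 1 (Trial).** Treatment is independent of $X$, the probabilities $\pi_a=P(A=a)>0$ are known, and $s>0$. The set of all such laws is $\mathcal P$.

**Assumption 2 (Predictions).** The measurable functions $f_1,\dots,f_k$ do not depend on the trial data and take values in $[\eta,1-\eta]$, where $0<\eta<\min(\pi_0,\pi_1)$.

No accuracy is required of the predictions. A regression fitted on an independent auxiliary sample, as in Assumption 2 of Mezger et al. (2026), is covered after truncation by conditioning on that sample.

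Since the risk ratio $R=p_1/p_0$ is unbounded on $\mathcal P$, we measure error on the scale
$$
\vartheta=\tau(\rho),\qquad \rho=\frac{R}{1+R}=\frac{p_1}{s},
$$
where $\tau$ is any smooth bijection of $[0,1]$ with $\tau'>0$. One may take the identity. One may also make $\vartheta$ affine in $R$, or in $\log R$, on any prescribed compact subinterval of $(0,\infty)$.

For $x=(x_1,x_0)$, let $\rho(x)=x_1^+/(x_1^++x_0^+)$ with $0/0=1/2$, and let $\Psi(x)=\tau\{\rho(x)\}$. The RR-AIPW estimator based on $f$ is $\hat\vartheta(f)=\Psi\{\hat p_1(f),\hat p_0(f)\}$, where $\hat p_a(f)$ is the sample mean of
$$
\psi^{(a)}(Z;f)=\frac{1(A=a)}{\pi_a}\{Y-f(X,a)\}+f(X,a).
$$
For an estimator $\delta$, write $\operatorname{MSE}_P(\delta)=E_P(\delta-\vartheta)^2$.

Put $U=A-\pi_1$, $W=(W_1,W_0)^{\mathsf T}$ with $W_a=1(A=a)Y/\pi_a$, and $b_r=\{(1-r)/\pi_1,\ r/\pi_0\}^{\mathsf T}$. For a bounded function $q$, the score
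$$
\xi[q]=(1-\rho)W_1-\rho W_0-Uq(X)
$$
has mean zero. With $q^*=b_\rho^{\mathsf T}h^*$, we have $E(U\xi[q]\mid X)=\pi_0\pi_1(q^*-q)$, and hence
$$
E\xi[q]^2=E\xi[q^*]^2+\pi_0\pi_1E(q-q^*)^2. \tag{1}
$$
This is a rescaling of Proposition 3 of Mezger et al. (2026). The influence function of $\hat\vartheta(f_j)$ is $\gamma\xi_j$, where $\gamma=\tau'(\rho)/s$ and $\xi_j=\xi[b_\rho^{\mathsf T}f_j]$. Let $v_j=E\xi_j^2$.

Throughout, the positive constants $c,C$ and the meaning of "large $n$" depend only on $(\pi_1,\eta,\tau)$. All $O$ and $o$ terms are uniform in the law, the predictions and $k$, within the stated ranges.

### 2.2 Prediction errors along least favourable curves

Let $Q$ be a law of $(F,A,Y)$, where $F\in[\eta,1-\eta]^2$ takes the place of $f(X)$ in the scores. We allow empirical laws, so $A$ need not be independent of $F$. Write $p_a(Q)=Q\psi^{(a)}$ and define
$$
\xi_Q=\frac{p_0(Q)\psi^{(1)}-p_1(Q)\psi^{(0)}}{p_0(Q)+p_1(Q)},\qquad G_g(Q)=Q\{Ug(F)\xi_Q\}
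$$
for continuous $g$. For a functional $G$, let
$$
DG(Q)=\frac{d}{dt}G\{(1+t\xi_Q)Q\}\Big|_{t=0}.
$$
Under randomization, $G_g$ is a moment of the prediction error in (1). When the prediction is efficient, $D$ differentiates in the least favourable direction.

The functionals $G_g$, $DG_g$ and $D^2G_g$ are polynomials in $\{p_0(Q)+p_1(Q)\}^{-1}$ and finitely many moments of bounded continuous functions. We set them to zero when the denominator vanishes.

**Lemma 1 (No triple zeros).** *Suppose that under $Q$ treatment is independent of $F$, $Q(A=1)=\pi_1$ and $p_0,p_1>0$. Then $(G_g,DG_g,D^2G_g)(Q)\ne0$ for some continuous $g$.*

*Consequently, for each $\kappa>0$ there are $c_*>0$ and a finite set $\mathcal G$ of continuous functions bounded by one, containing both coordinate maps, with the following property. If $\mathcal L=\{G_g,-G_g,G_g^2:g\in\mathcal G\}$, then every such $Q$ with $\min(p_0,p_1)\ge\kappa$ satisfies*
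$$
\max_{G\in\mathcal L}D^2G(Q)+\max_{g\in\mathcal G}G_g(Q)^2\ge c_*. \tag{2}
$$

### 2.3 Estimation when an arm has few events

Set aside $\lceil K\log n\rceil$ observations as a pilot sample, where $K$ is a constant. Call the remaining observations $Z_1,\dots,Z_N$, and let $\bar W$ be their mean of $W$. Define $\hat\vartheta_{\rm ev}=\Psi(\bar W)$ if they contain at least $n_1$ events, and $\hat\vartheta_{\rm ev}=1/2$ otherwise.

**Lemma 2 (Small risks).** *There are constants $\kappa>0$ and $n_1$ such that, for large $n$, every $P\in\mathcal P$ with $\min(p_0,p_1)\le3\kappa$ satisfies*
$$
\operatorname{MSE}_P(\hat\vartheta_{\rm ev})\le\min_j\operatorname{MSE}_P\{\hat\vartheta(f_j)\}-c/n.
$$

Fix this $\kappa$, together with the corresponding $\mathcal G$, $\mathcal L$ and $c_*$ from Lemma 1.

### 2.4 Sequential hybrid RR-AIPW estimation

Consider the list of functions
$$
q(x)=b_r^{\mathsf T}f_j(x)+t\,g\{f_l(x)\}\qquad(j,l\le k;\ g\in\mathcal G), \tag{3}
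$$
where $r\in[0,1]$ and $t\in[-1,1]$ are multiples of $1/n$. Let $\tilde\rho_i$ be $\rho(\cdot)$ evaluated at the mean of $W$ over $Z_1,\dots,Z_i$, with $\tilde\rho_0=1/2$. Starting from uniform probability weights $\omega_1$, set
$$
m_i=\sum_q\omega_i(q)q,\qquad
\omega_{i+1}(q)=\omega_i(q)\Big[1+\lambda\{b_{\tilde\rho_{i-1}}^{\mathsf T}W(Z_i)-m_i(X_i)\}\{q(X_i)-m_i(X_i)\}\Big],
$$
where $\lambda=\{4(1+\pi_0^{-1}+\pi_1^{-1})\}^{-2}$. The weights stay positive and sum to one. Define
$$
\hat\vartheta_{\rm seq}=\Psi(\bar W_1-\bar m,\ \bar W_0+\bar m),\qquad \bar m=N^{-1}\sum_{i=1}^NU_im_i(X_i).
$$

**Proposition 1 (Sequential hybrid estimator).** *Let $\nu^2=(\log n)/n$, $k\le n$ and $\min(p_0,p_1)\ge\kappa$. For large $n$, there are nonrandom numbers $e_j\ge\nu$ with $e_j^2-e_l^2=v_j-v_l$ such that, for all $j,l$ and $g\in\mathcal G$,*
$$
\frac1N\sum_{i=1}^NE\{\xi[m_i](Z_i)-\xi_j(Z_i)\}^2\le4e_j^2,\qquad \big|E[\xi_jUg\{f_l(X)\}]\big|\le\min(1,e_j). \tag{4}
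$$
*Moreover, with $e=\min_je_j$,*
$$
\operatorname{MSE}_P(\hat\vartheta_{\rm seq})\le\min_j\operatorname{MSE}_P\{\hat\vartheta(f_j)\}-ce^2/n+C\nu^2/n. \tag{5}
$$

Thus the sequential estimator improves on all candidates unless $e$ is small. In that case the functionals $G_g$ of the best candidate are also small, and Lemma 1 becomes useful.

### 2.5 Corrected hybrid RR-AIPW estimation

Let $\hat Q_j$ be the empirical law of $\{f_j(X_i),A_i,Y_i\}$ $(i\le N)$, and put
$$
\hat v_j=N^{-1}\sum_{i=1}^N\{(1-\tilde\rho_N)\psi^{(1)}(Z_i;f_j)-\tilde\rho_N\psi^{(0)}(Z_i;f_j)\}^2.
$$
Let $\check Q_j$ and $\check v_j$ be the same quantities computed from the pilot sample. Given positive constants $\varepsilon_0$, $L$ and $\varepsilon$, the estimator $\hat\vartheta_{\rm cor}$ is defined in three steps.

1. If either coordinate of the pilot mean of $W$ is below $2\kappa$, return $\hat\vartheta_{\rm ev}$.
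2. Otherwise let $\mathcal J=\{j:\check v_j\le\min_l\check v_l+2\varepsilon_0\}$. For $j\in\mathcal J$, let $G_j$ maximize $D^2G(\check Q_j)$ over $G\in\mathcal L$. With $w=n^{-1/6}k^{-1/3}$, set
$$
\hat G_j=G_j(\hat Q_j),\qquad \hat H_j=DG_j(\hat Q_j),\qquad \Lambda_j=w^2+\hat v_j-\min_{l\le k}\hat v_l.
$$
3. Return $\hat\vartheta_{\rm seq}-\varepsilon B$, truncated to $[0,1]$, where $B=\sum_{j\in\mathcal J}\Phi(\hat G_j,\hat H_j,\Lambda_j)$ and
$$
\Phi(G,H,\Lambda)=\frac{w^6H}{w^2+H^2}\arctan\frac G\Lambda+Lw^5\arctan\frac Hw .
$$

The first term of $\Phi$ shrinks towards simple zeros of the prediction error, and the second handles double zeros. The scale $\Lambda_j$ limits the harm done by the correction for one candidate when another is better.

**Theorem 1 (Finite-sample domination).** *The constants $\varepsilon_0,L,\varepsilon,K$ can be chosen so that the following holds for large $n$. If $1\le k\le n^{1/4}/\log n$ and $f_1,\dots,f_k$ satisfy Assumption 2, then*
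$$
\operatorname{MSE}_P(\hat\vartheta_{\rm cor})\le\min_{j\le k}\operatorname{MSE}_P\{\hat\vartheta(f_j)\}-c\,n^{-5/3}k^{-4/3}\qquad\text{for every }P\in\mathcal P.
$$

The comparison has no remainder term, and the candidates use all $n$ observations. The required sample size does not depend on the law, the predictions or the covariate dimension. In particular, arbitrarily rare events are allowed.

### 2.6 Limits of domination

Define the minimax regret
$$
\mathcal R_{n,k}=\sup_{f_1,\dots,f_k}\ \inf_\delta\ \sup_{P\in\mathcal P}\Big[\operatorname{MSE}_P(\delta)-\min_j\operatorname{MSE}_P\{\hat\vartheta(f_j)\}\Big],
$$
where the predictions satisfy Assumption 2 and $\delta$ ranges over all estimators.

**Theorem 2 (Optimal margin and number of predictions).** *For large $n$:*

*(a) if $1\le k\le n^{1/4}$, then $\mathcal R_{n,k}\ge-Cn^{-5/3}k^{-4/3}$;*

*(b) if $k\ge Cn^{1/4}$, then $\mathcal R_{n,k}\ge n^{-2}$.*

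Hence $-\mathcal R_{n,k}\asymp n^{-5/3}k^{-4/3}$ for $k\le n^{1/4}/\log n$, and the regret changes sign at $k=n^{1/4+o(1)}$. The last result shows that the choice of effect measure matters.

**Proposition 2 (Risk difference).** *Let $\pi_1=1/2$, $f_1\equiv1/2$, and let $f_2$ be any other constant in $[\eta,1-\eta]$. For no $n$ is there an estimator of $p_1-p_0$ whose mean squared error is at most that of $\hat p_1(f_j)-\hat p_0(f_j)$ for both $j=1,2$ and all $P\in\mathcal P$.*

## 3 An analytic example

The exponents can be seen in a trial with equal allocation, no covariates and $f\equiv1/2$. This section is illustrative and is not used in the proofs.

For the risk difference, the least favourable curve through $p_1=p_0=1/2$ is the segment $p_1+p_0=1$. The candidate is efficient along all of it. For the risk ratio, the curve is $p_1=1-e^{-t}/2$, $p_0=1-e^{t}/2$. By (1), the candidate's excess asymptotic variance for $\log R$ is
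$$
\frac14\Big(4-\frac1{p_1}-\frac1{p_0}\Big)^2=\frac{36(\cosh t-1)^2}{(5-4\cosh t)^2}=9t^4+O(t^6).
$$

Recalibration thus gives a relative gain of order $w^4$ outside an interval of length $w$. Inside the interval, a bias with slope of order $-w^4$ gives the same gain. Across $k$ such intervals the bias accumulates to $kw^5$, at a relative cost of $nk^2w^{10}$. Cost and gain balance at $w=n^{-1/6}k^{-1/3}$. The gain falls to $1/n$, the scale of the cost of learning, when $k$ reaches $n^{1/4}$.

## 4 Discussion

For the risk ratio, asymptotic domination of the candidates can be strengthened to strict finite-sample domination over the whole model. The uniform margin is of second order, as it must be, and our constants come partly from compactness, so we make no claim about gains in trials of a particular size. A factor $\log n$ remains between the two bounds on the critical number of predictions. The results concern predictions that are independent of the trial, and do not cover a comparator whose regression is cross-fitted on the trial itself.

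## A Proofs

### A.1 Absence of triple zeros

*Proof of Lemma 1.* Symbols introduced in this proof are local to it. Put $\chi_a=\psi^{(a)}/p_a$ and $\phi=\chi_1-\chi_0$. Let a prime denote differentiation in $Q$ in the direction $\phi Q$, with $\phi$ itself depending on $Q$.

Suppose the first assertion fails. Since $\xi_Q=(p_0p_1/s)\phi$ and the factor is smooth and positive, $Q(Ug\phi)$ and its first two derivatives vanish for all continuous $g$. Write $[y]=E(y\mid F,A=1)-E(y\mid F,A=0)$. As $Q(Ugy)=\pi_0\pi_1E(g[y])$, almost surely
$$
[\phi]=0,\qquad[\phi^2+\phi']=0,\qquad[\phi^3+3\phi\phi'+\phi'']=0. \tag{6}
$$

*Step 1: the three equations.* Let $\alpha_1=Q(\chi_1\phi)$, $\alpha_0=-Q(\chi_0\phi)$ and $V=Q\phi^2=\alpha_1+\alpha_0$. Then $\chi_1'=-\alpha_1\chi_1$ and $\chi_0'=\alpha_0\chi_0$, so
$$
\phi'=-\alpha_1\chi_1-\alpha_0\chi_0,\quad
\phi''=(\alpha_1^2-\alpha_1')\chi_1-(\alpha_0^2+\alpha_0')\chi_0,\quad
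V'=Q\phi^3-2\alpha_1^2+2\alpha_0^2.
$$
Define
$$
h_a=E(Y\mid F,A=a),\quad \ell_a=(\pi_ap_a)^{-1},\quad u_a=\ell_ah_a,\quad\sigma_a=u_a(\ell_a-u_a).
$$
The first equation in (6) says that
$$
d:=[\chi_1]=[\chi_0]=\ell_1(h_1-F_1)=-\ell_0(h_0-F_0).
$$
Given $(F,A)$, the mean of $\phi$ is then $\mu=\pi_1u_1-\pi_0u_0$. The residual $\phi-\mu$ is $\ell_1(Y-h_1)$ in arm 1 and $-\ell_0(Y-h_0)$ in arm 0. The second equation becomes $\sigma_1-\sigma_0=Vd$. In the third, the terms involving $\mu$ sum to $3\mu(\sigma_1-\sigma_0-Vd)=0$, which leaves
$$
0=J:=\sum_{a=0}^1\sigma_a(\ell_a-2u_a-3\alpha_a)+\{3V(\alpha_1-\alpha_0)-Q\phi^3\}d. \tag{7}
$$

*Step 2: a bound on the third moment.* Let $T=u_1+u_0$, so that $\mu=u_1-\pi_0T=\pi_1T-u_0$. Since $Eu_a=1/\pi_a$, the function $\pi_0\pi_1T$ is a probability density. Denote expectation under it by $E^*$, and write $\bar u_a=E^*u_a$ and $\bar T=E^*T>0$. We have $\alpha_1=\pi_1E(\sigma_1+u_1\mu)=\ell_1-\bar u_1$. Likewise $\alpha_0=\ell_0-\bar u_0$. Thus $\alpha_a\ge0$ and $V=\ell_1+\ell_0-\bar T$.

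Expanding the conditional third moment gives
$$
\begin{aligned}
E(\phi^3\mid F)&=\pi_1\sigma_1(\ell_1-2u_1)-\pi_0\sigma_0(\ell_0-2u_0)+3\mu(\pi_1\sigma_1+\pi_0\sigma_0)+\mu^3\\
&=\pi_1\ell_1^2u_1-\pi_0\ell_0^2u_0+\pi_0\pi_1T\{3\ell_0u_0-3\ell_1u_1+T(2u_1-2u_0-\mu)\}.
\end{aligned}
$$
Therefore
$$
Q\phi^3=\alpha_1(\alpha_1-\bar u_1)-\alpha_0(\alpha_0-\bar u_0)+\Delta,\qquad
\Delta=2\operatorname{Cov}^*(u_1-u_0,T)-E^*(T\mu).
$$
Now $E^*(\mu/T)=\pi_0\pi_1E\mu=0$ and $(T^2-\bar T^2)/T\le2(T-\bar T)$. It follows that
$$
E^*(T\mu)=E^*\{(\pi_1-u_0/T)(T^2-\bar T^2)\}\ge-2\operatorname{Cov}^*(u_0,T).
$$
Hence $\Delta\le2E^*\{u_1(T-\bar T)\}\le2\bar u_1V$, because $T\le\ell_1+\ell_0$. Substituting $\ell_a=\alpha_a+\bar u_a$ yields
$$
V(\ell_0-2\bar T-3\alpha_1)+Q\phi^3=\Delta-2\ell_1V-\alpha_1\bar T\le-\alpha_1\bar T. \tag{8}
$$

*Step 3: contradiction.* The event $T\ge\bar T$ has positive probability. Consider a point of it outside the exceptional null sets. Exchanging the arms changes the sign of $d$, so we may assume $d\le0$ there. Substituting $\sigma_0=\sigma_1+V|d|$ in (7) gives
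$$
J=\sigma_1(\bar T-2T-2V)+|d|\{V(\ell_0-2u_0-3\alpha_1)+Q\phi^3\}.
$$
If $d=0$, then $h_1=F_1\in(0,1)$, so $\sigma_1>0$ and $J<0$. If $d<0$, then $F_1\le1$ gives $\sigma_1\ge u_1|d|$, and (8) gives
$$
J\le|d|\{-u_1T+V(\ell_0-2T-3\alpha_1)+Q\phi^3\}\le-|d|(u_1T+\alpha_1\bar T).
$$
This is negative, since $\alpha_1=0$ would force $u_1=\ell_1$ almost surely on $\{T>0\}$. Both cases contradict (7).

*Step 4: uniformity.* We have $D^2(G_g^2)=2(DG_g)^2$ wherever $G_g=0$. So at each $Q$ there is a $g$, which may be scaled to be bounded by one, with $\max\{G_g^2,D^2(G_g^2),|D^2G_g|\}>0$. This expression is weakly continuous in $Q$, and the laws in question with $\min(p_0,p_1)\ge\kappa$ form a weakly compact set. A finite subcover gives (2), both terms of which are nonnegative. ∎

### A.2 Small risks

*Proof of Lemma 2.* Given $t\ge n_1$ events, the number of treated events is binomial with success probability $\pi_1\rho/\{\pi_1\rho+\pi_0(1-\rho)\}$. The target is a Lipschitz function of this probability, and $\hat\vartheta_{\rm ev}$ is the same function of the sample proportion. The conditional risk is thus at most $C\rho(1-\rho)/t$. Choose $n_1$ to make this at most $1/8$. Then
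$$
\operatorname{MSE}(\hat\vartheta_{\rm ev})\le\max\{1/8,(\vartheta-1/2)^2\}\le\{\vartheta^2+(1-\vartheta)^2\}/4. \tag{9}
$$
The number of events is binomial with mean of order $ns$, and $\rho(1-\rho)\le3\kappa/s$. So we also have
$$
\operatorname{MSE}(\hat\vartheta_{\rm ev})\le C\kappa/(ns^2)+C\exp(-cns). \tag{10}
$$
No constant in this proof depends on $\kappa$.

Fix a candidate $f$, and let $\Delta_a=\sqrt n\{\hat p_a(f)-p_a\}$. Since $|Y-f|\ge\eta$, we have $\operatorname{Var}\Delta_a\ge\pi_{1-a}\eta^2/\pi_a$. Writing $F_a=f(X,a)$ and $h_a=h^*(X,a)$,
$$
\operatorname{Cov}(\Delta_1,\Delta_0)\le E(h_1F_0+h_0F_1-F_1F_0)\le s-\eta^2 .
$$
Quadrant probabilities for $(\Delta_1,\Delta_0)$ differ from those of the centred normal law with the same covariance by $o(1)$, uniformly. Indeed, along any sequence of laws and predictions we may pass to convergent covariance matrices and apply Lindeberg's theorem. The limit has nondegenerate margins, and hence a continuous distribution function.

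Suppose first that $ns^2\le c_0$, for a small constant $c_0$. For large $n$ the correlation is at most $-c$. The normal law then gives each discordant quadrant a probability exceeding $1/4$ by a constant. Moving the boundaries by $\sqrt np_a\le\sqrt{c_0}$ changes this by at most $C\sqrt{c_0}$. So, for small $c_0$, the candidate takes each of the values 0 and 1 with probability at least $1/4+c$. Its risk exceeds the bound (9) by at least $c/2$.

Now suppose that $ns^2>c_0$. By symmetry assume $\rho\le1/2$. Consider the event $\{\Delta_1\ge1,\Delta_0\le b\}$.

- If $s\le\eta^2/2$, the correlation is negative, and the event has probability at least $c$ with $b=0$.
- Otherwise, it has probability at least $c$ for a large constant $b$. In this case $\rho\le6\kappa/\eta^2$, so $(1+b)\rho\le1/2$ for small $\kappa$.

On the event, in either case,
$$
\rho\{\hat p(f)\}-\rho\ge\frac{1-(1+b)\rho}{s\sqrt n+1+b}\ge\frac c{s\sqrt n}.
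$$
The candidate therefore has risk at least $c/(ns^2)$. For small $\kappa$, this exceeds (10) by at least $c/n$, as $ns\ge\sqrt{c_0n}$. ∎

### A.3 The sequential hybrid estimator

We first record an expansion. Suppose $\min(p_0,p_1)\ge\kappa$, and let $p=(p_1,p_0)$. For $\Delta\in\mathbb R^2$, put $M=(1-\rho)\Delta_1-\rho\Delta_0$ and $S=\Delta_1+\Delta_0$. For small $\Delta$, we have $\rho(p+\Delta)-\rho=M/(s+S)$. Since $\Psi$ is bounded, for all $\Delta$,
$$
\begin{aligned}
\Psi(p+\Delta)-\vartheta&=\gamma M+O(|\Delta|^2),\\
\{\Psi(p+\Delta)-\vartheta\}^2&=\gamma^2M^2+M^2(\gamma_1M+\gamma_2S)+O(|\Delta|^4),
\end{aligned} \tag{11}
$$
where $c\le\gamma\le C$ and $\gamma_1,\gamma_2$ are bounded. Centred means of $n$ bounded independent vectors have mixed third and fourth moments $O(n^{-2})$. Thus
$$
\operatorname{MSE}\{\hat\vartheta(f_j)\}=\gamma^2v_j/n+O(n^{-2}). \tag{12}
$$

*Proof of Proposition 1.* Fix $q$ in the list (3), which has at most $Cn^4$ entries. Write its $i$th update factor as $1+\lambda x_iy_i$, where $y_i=q(X_i)-m_i(X_i)$. The choice of $\lambda$ gives $|\lambda x_iy_i|\le1/4$ and $\lambda x_i^2\le1/4$. From $\omega_{N+1}(q)\le1$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
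$$
\sum_ix_iy_i\le\tfrac14\sum_iy_i^2+C\log n.
$$
Rounding extends this to all $r\in[0,1]$ and $t\in[-1,1]$ in (3).

Let $x_i^*=b_\rho^{\mathsf T}W(Z_i)-m_i(X_i)$. Then $E(x_i^*-x_i)^2\le CE(\tilde\rho_{i-1}-\rho)^2\le C/i$, so
$$
\sum_iEx_i^*y_i\le\tfrac38\sum_iEy_i^2+C\log n.
$$
Put $\bar v=N^{-1}\sum_iE\xi[m_i](Z_i)^2$. Applying (1) conditionally on the past gives
$$
E\xi[q]^2-\bar v=\frac{\pi_0\pi_1}N\sum_iE(y_i^2-2x_i^*y_i)
\ge\frac1{4N}\sum_iE\{\xi[q](Z_i)-\xi[m_i](Z_i)\}^2-C_0\nu^2. \tag{13}
$$

Define $e_j^2=v_j-\bar v+(C_0+1)\nu^2$. Taking $q=b_\rho^{\mathsf T}f_j$ gives $e_j\ge\nu$ and the first part of (4). Next take $r=\rho$ and $t=E[\xi_jUg\{f_l(X)\}]$ in (3). This is permitted because $|t|\le\pi_0\pi_1E|b_\rho^{\mathsf T}(h^*-f_j)|\le1$. Then $E\xi[q]^2\le v_j-t^2$, and (13) gives $t^2\le e_j^2$.

Let $*$ denote an index minimizing $v_j$. For $\hat\vartheta_{\rm seq}$, expansion (11) applies with
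$$
M=N^{-1}\sum_i\xi[m_i](Z_i),\qquad S=\bar W_1+\bar W_0-s. \tag{14}
$$
These are means of bounded martingale differences, so $EM^2=\bar v/N$ and $E|\Delta|^4=O(n^{-2})$.

Let $M_*=N^{-1}\sum_i\xi_*(Z_i)$. By (4), $E(M-M_*)^2\le4e^2/N$. By Cauchy–Schwarz, replacing $M$ with $M_*$ changes the expectation of the cubic term in (11) by $O(en^{-3/2})$. After this replacement the expectation is $O(n^{-2})$. Since $N^{-1}-n^{-1}=O(\nu^2/n)$,
$$
\operatorname{MSE}(\hat\vartheta_{\rm seq})\le\gamma^2(v_*-e^2)/n+Cen^{-3/2}+C\nu^2/n.
$$
Young's inequality and (12) give (5). ∎

### A.4 The corrected hybrid estimator

*Proof of Theorem 1.* The bound on $k$ implies
$$
nk^2w^6=1,\qquad kw=o(1),\qquad\nu^2=o(w^4). \tag{15}
$$
We choose $\varepsilon_0,L,\varepsilon,K$ in that order. Outside Step 1, $K$ affects only the last term of (5) and the required size of $n$. Let $Q_j$ be the law of $\{f_j(X),A,Y\}$.

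*Step 1: the pilot sample.* The pilot statistics depend on $O(k)$ means of bounded variables. For large $K$, Hoeffding's inequality shows that the following statements hold with probability at least $1-n^{-4}$.

- If $\hat\vartheta_{\rm ev}$ is returned, then $\min(p_0,p_1)\le3\kappa$.
- Otherwise $\min(p_0,p_1)\ge\kappa$, and all $\check v_j$ and $D^2G(\check Q_j)$ $(G\in\mathcal L)$ are within $\varepsilon_0$ of their population values.

The loss is at most one, so the exceptional event is negligible. In the first case Lemma 2 suffices. We condition from now on on a pilot sample of the second kind. Then $*\in\mathcal J$, and (2) and (4) give
$$
e_j^2\le e^2+4\varepsilon_0,\qquad D^2G_j(Q_j)\ge c_*-e_j^2-2\varepsilon_0,\qquad|G_j(Q_j)|\le e_j\qquad(j\in\mathcal J). \tag{16}
$$

*Step 2: a covariance identity.* Let $Z'$ be an independent observation, and let $E'$ integrate over $Z'$ alone. For a statistic $T$, let $\nabla_iT$ be $N$ times its change when $Z_i$ is replaced by $Z'$. Define
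$$
\partial T=\frac1N\sum_iE'\{\xi[m_i](Z')\nabla_iT\},\qquad
\hat e^2=\frac1N\sum_iE'\{\xi[m_i](Z')-\xi_*(Z')\}^2.
$$
By (4), $E\hat e^2\le4e^2$ and $\|\xi_j-\xi_*\|_{L^2(P)}\le4e_j$. The function $m_i$ depends only on $Z_1,\dots,Z_{i-1}$, and $E'\xi[m_i](Z')=0$. Exchanging $Z_i$ and $Z'$ therefore shows that, for $M$ in (14),
$$
N\,E(MB)=E(\partial B). \tag{17}
$$

*Step 3: the arguments of $\Phi$.* Put $\zeta_j=\psi^{(1)}(Z;f_j)+\psi^{(0)}(Z;f_j)$ and $y_j=\xi_j^2-\xi_*^2$. Writing $P_N$ for the empirical measure,
$$
\hat v_j-\hat v_*=P_Ny_j-2(\tilde\rho_N-\rho)P_N(\xi_j\zeta_j-\xi_*\zeta_*)+(\tilde\rho_N-\rho)^2P_N(\zeta_j^2-\zeta_*^2). \tag{18}
$$
Here $Ey_j=e_j^2-e^2$ and $Ey_j^2\le Ce_j^2$. Also,
$$
E(\xi_j\zeta_j-\xi_*\zeta_*)=E\{(\xi_j-\xi_*)\zeta_*\}+E\{\xi_j(\zeta_j-\zeta_*)\}=O(e_j).
$$
The last bound uses (4), since $\zeta_j-\zeta_*$ is $U$ times a linear combination of the coordinates of $f_j$ and $f_*$.

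By Bernstein's inequality and $e_j\ge\nu$, there is an event $\mathcal E$ of probability at least $1-n^{-4}$ on which every empirical moment appearing in (18), $\tilde\rho_N$, $\hat G_j$ or $\hat H_j$ is within $C\nu$ of its mean, and
$$
|P_Ny_j-Ey_j|\le C\nu e_j,\qquad P_Ny_j^2\le Ce_j^2\qquad(j\le k).
$$
We work on $\mathcal E$ until Step 5. Equation (18) gives
$$
\hat v_j-\hat v_*\ge e_j^2/2-Ce^2,\qquad
\nabla_i(\hat v_j-\hat v_*)=y_j(Z')-y_j(Z_i)+O(e_j). \tag{19}
$$
In particular,
$$
e_j^2\le C(\Lambda_j+e^2),\qquad w^2\le\Lambda_*\le w^2+Ce^2. \tag{20}
$$

Replacing one observation changes every $\hat v_l$ by $O(1/N)$. A minimizer of $\hat v_l$, before or after replacement, thus belongs to $\{l:\hat v_l\le\hat v_*+C/N\}$. By (19), $e_l\le Ce$ on this set. Bounding the square of a maximum over this set by the sum of squares yields
$$
(\partial\Lambda_j)^2\le\frac CN\sum_iE'(\nabla_i\Lambda_j)^2\le C(e_j^2+ke^2).
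$$

Next, $\hat G_j$ is a smooth function of a bounded number of moments. So $\nabla_i\hat G_j=\dot G_j(Z')-\dot G_j(Z_i)+O(\nu)$, where $\dot G_j$ is the bounded influence function of $G_j$ at $Q_j$. By the definition of $D$, we have $E(\xi_j\dot G_j)=DG_j(Q_j)$. The same argument applies to $\hat H_j$, and hence
$$
\partial\hat G_j=\hat H_j+O(\hat e+e_j),\qquad\partial\hat H_j=D^2G_j(Q_j)+O(\hat e+e_j).
$$
Let $\Theta=(\hat e^2+ke^2)/w^2$. Using (16), (20) and Young's inequality, we find for small $\varepsilon_0$ and all $j\in\mathcal J$ that
$$
(\partial\hat G_j-\hat H_j)^2+(\partial\Lambda_j)^2\le C\Lambda_j(1+\Theta),\qquad
\partial\hat H_j\ge c_*/2-C\Theta,\qquad|\partial\hat H_j|\le C. \tag{21}
$$

*Step 4: the differential inequality.* Fix $j\in\mathcal J$, and drop subscripts and hats. On the half-space $\Lambda\ge w^2$, all second derivatives of $\Phi$ are $O(w)$. Each argument changes by $O(1/N)$ under replacement, so Taylor's theorem gives
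$$
\partial\Phi=\frac{w^6}{w^2+H^2}\left[\frac{H(\Lambda\,\partial G-G\,\partial\Lambda)}{\Lambda^2+G^2}
+\Big\{L+\frac{w^2-H^2}{w^2+H^2}\arctan\frac G\Lambda\Big\}\partial H\right]+O(w/N).
$$
Young's inequality gives
$$
H(\Lambda\,\partial G-G\,\partial\Lambda)\ge\tfrac12\Lambda H^2-\Lambda(\partial G-H)^2-G^2(\partial\Lambda)^2/\Lambda.
$$
By (21), the square bracket is therefore at least
$$
\frac{\Lambda H^2}{2(\Lambda^2+G^2)}+\frac{Lc_*}2-C-C(1+L)\Theta,
$$
where $C$ does not depend on $L$. Fix $L$ with $Lc_*/2\ge C+1$. Then
$$
\partial\Phi\ge\frac{w^6}{w^2+H^2}\Big\{1+\frac{\Lambda H^2}{2(\Lambda^2+G^2)}\Big\}-Cw^4\Theta-Cw/N. \tag{22}
$$
The leading term is positive for every $j$. If $e\le w^2$ and $j=*$, then (16) and (20) give $|G|\le Cw^2$ and $w^2\le\Lambda\le Cw^2$. In that case the leading term is at least $cw^4$.

*Step 5: conclusion.* Sum (22) over $\mathcal J$ and take expectations. By (15),
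$$
kw^4E\Theta\le5k^2w^2e^2=o(e^2),\qquad kw/N=o(w^4).
$$
We always have $|B|\le Ckw^5$, so the complement of $\mathcal E$ contributes $O(n^{-3})$. Thus (17) gives
$$
N\,E(MB)\ge cw^4\,1(e\le w^2)-o(e^2+w^4).
$$
By (11) and (15), $E\{(\hat\vartheta_{\rm seq}-\vartheta)B\}=\gamma E(MB)+o(w^4/n)$ and $B^2\le Cw^4/n$. Truncation does not increase the loss. Together with (5), these bounds give
$$
n\Big[\operatorname{MSE}(\hat\vartheta_{\rm cor})-\min_j\operatorname{MSE}\{\hat\vartheta(f_j)\}\Big]
\le-ce^2-c\varepsilon w^4\,1(e\le w^2)+C\varepsilon^2w^4+o(e^2+w^4).
$$
For small $\varepsilon$ and large $n$, the right side is at most $-c\varepsilon w^4$, whether or not $e\le w^2$. Finally, $w^4/n=n^{-5/3}k^{-4/3}$. ∎

### A.5 The lower bounds

*Proof of Theorem 2.* We may restrict attention to estimators with values in $[0,1]$.

*Step 1: least favourable curves.* Consider trial laws with a covariate $S\in\{-1,1\}$ and all cell probabilities positive. The efficient influence function $\phi_P=\gamma\xi[q^*]$ has mean zero, and its conditional mean given $(S,A)$ does not depend on $A$. The smooth differential equation $dP_t/dt=\phi_{P_t}P_t$ therefore preserves the randomization constraints. Along it, $d\vartheta/dt=V_t:=P_t\phi_{P_t}^2$.

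Start from uniform $S$, with $h^*(S,1)=\pi_0+uS$ and $h^*(S,0)=\pi_1+uS$. The solution is smooth in $(u,t)$ for $|u|,|t|\le t_0$, where $t_0$ is a small constant.

At a law $P_{t'}$ in this family, define $h_a,\ell_a,\sigma_a$ as in Section A.1, conditioning on $S$. Let $V>0$ be the efficiency bound for $\log R$. Define a prediction function by
$$
f^{t'}(S,1)=h_1-d/\ell_1,\qquad f^{t'}(S,0)=h_0+d/\ell_0,\qquad d=(\sigma_1-\sigma_0)/V.
$$
At $u=t'=0$ we have $\sigma_1=\sigma_0$, and this prediction equals $(\pi_0,\pi_1)$. It therefore satisfies Assumption 2 if $t_0$ is small.

Hold $f^{t'}$ fixed and move along the curve. The error $q^*-b_\rho^{\mathsf T}f^{t'}$ is a smooth positive multiple of $\sum_a\ell_a\{h_a-f^{t'}(S,a)\}$, which vanishes at $t'$. Rescale time so that the score is the efficient influence function of $\log R$. Then $\ell_1h_1'=\sigma_1$, $\ell_0h_0'=-\sigma_0$ and $\{\log(\ell_1/\ell_0)\}'=-V$. The derivative of the sum at $t'$ is thus $\sigma_1-\sigma_0-Vd=0$. By (1) and (12),
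$$
\operatorname{MSE}_{P_t}\{\hat\vartheta(f^{t'})\}\le\{V_t+C(t-t')^4\}/n+C/n^2. \tag{23}
$$

*Step 2: the van Trees inequality with its remainder.* Give $t$ the squared-cosine density $\Pi$ on $[-t_1,t_1]$ that vanishes at the endpoints, where $t_1\le t_0$. Its Fisher information $I$ is at most $C/t_1^2$. Let
$$
\Sigma=\sum_{i=1}^n\phi_{P_t}(Z_i)+\Pi'(t)/\Pi(t),\qquad T=\vartheta+\Sigma/n.
$$
Under the joint law of $t$ and the data, $E\Sigma^2=nEV_t+I$. Integration by parts gives $E\{(\delta-\vartheta)\Sigma\}=EV_t$. Hence
$$
E(\delta-\vartheta)^2=EV_t/n-I/n^2+E(\delta-T)^2. \tag{24}
$$

*Step 3: part (a).* Take $u=0$, and use the predictions $f^{t'}$ at the midpoints of $k$ equal subintervals of $[-t_1,t_1]$. By (23) and (24),
$$
\mathcal R_{n,k}\ge-\frac C{n^2t_1^2}-\frac{Ct_1^4}{nk^4}-\frac C{n^2}.
$$
The choice $t_1=t_0(k^4/n)^{1/6}$ proves (a).

*Step 4: part (b).* Fix an integer $r$, and take $t_1=t_0$ and $u=(r/n)^{1/2}$. Draw signs $\beta\in\{-1,1\}^r$ uniformly, independently of $t$. Each participant receives an independent label $J$, uniform on $\{1,\dots,r\}$. The observed covariate is $X=(J,\tilde S)$ with $\tilde S=\beta_JS$, encoded by $2r$ points of $\mathbb R^d$.

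Use the predictions $f^{t'}(\beta'_J\tilde S,\cdot)$ for all $\beta'\in\{-1,1\}^r$ and all $t'$ in an equally spaced grid of $\lceil n^{1/4}\rceil$ points. For every $(\beta,t)$, one of them has risk at most $V_t/n+C/n^2$. Identity (24) holds conditionally on $\beta$. The prior mean of the regret is therefore at least
$$
E(\delta-T)^2-C/n^2\ \ge\ E\operatorname{Var}(T\mid t,\text{data})-C/n^2. \tag{25}
$$
Here and below, $c$ and $C$ do not depend on $r$ once $n$ is large.

Write the parts of $\phi_{P_t}$ and $\log P_t(S,A,Y)$ that are odd in $S$ as $S\phi^\circ(A,Y)$ and $S\ell^\circ(A,Y)$. Both vanish at $u=0$ by symmetry, so both are $O(u)$. The ratio $\phi^\circ/u$ extends continuously to $u=0$, and at $t=0$ it equals $-\gamma Ub_\rho^{\mathsf T}(1,1)^{\mathsf T}\ne0$. Thus $|\phi^\circ|\ge cu$ for small $t_0$.

Put
$$
N_j=\sum_{i:J_i=j}\tilde S_i\phi^\circ(A_i,Y_i),\qquad L_j=\sum_{i:J_i=j}\tilde S_i\ell^\circ(A_i,Y_i).
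$$
Given $t$ and the data, the signs are independent with probabilities proportional to $\exp(\beta_jL_j)$. Moreover, $T$ is a constant plus $n^{-1}\sum_j\beta_jN_j$. Consequently,
$$
\operatorname{Var}(T\mid t,\text{data})=n^{-2}\sum_{j=1}^rN_j^2\operatorname{sech}^2L_j.
$$

Given $(\beta,t)$, each of $N_j$ and $L_j$ is a sum of $n$ independent, identically distributed terms bounded by $Cu$. The terms have second moment $O(u^2/r)=O(1/n)$. Their means are also $O(1/n)$, because $E(S\mid A,Y)=\tanh\ell^\circ=O(u)$. For $N_j$, each term has second moment at least $c/n$. It follows that
$$
EN_j^2\ge c,\qquad EN_j^4\le C,\qquad EL_j^2\le C.
$$
The Paley–Zygmund and Markov inequalities give $P(N_j^2\ge c,\ |L_j|\le C)\ge c$.

The bound (25) is thus at least $(cr-C)/n^2$, which exceeds $n^{-2}$ for a large fixed $r$. We used $2^r\lceil n^{1/4}\rceil$ predictions, and any larger $k$ is obtained by repeating them. ∎

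### A.6 The risk difference

*Proof of Proposition 2.* The first candidate is $\delta_1=2T/n-1$, where $T=\sum_i1(Y_i=A_i)$. Fix a finitely supported law for $X$. Consider the submodel in which $1(Y=A)$ is Bernoulli$(q)$, independently of $(X,A)$. There $p_1-p_0=2q-1$, and the binomial count $T$ is sufficient.

Suppose $\delta$ has risk at most that of $\delta_1$ everywhere. By Jensen's inequality and the parallelogram identity, $E\{(\delta+\delta_1)/2\mid T\}$ has risk at most that of $\delta_1$ minus $E(\delta-\delta_1)^2/4$. The sample proportion is admissible for a binomial probability under squared error (Hodges and Lehmann, 1951). Hence $\delta=\delta_1$ almost surely in the submodel. As the finite support was arbitrary, $\delta=\delta_1$ at every sample.

When $h^*\equiv f_2$, however, the variance of $\delta_1$ exceeds that of the second candidate by $(2f_2-1)^2/n>0$. Both are unbiased, so $\delta$ cannot match the second candidate at this law. ∎
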